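# The optimal dependence on the barrier parameter in a large-update interior point algorithm for $P_*$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho (2014) inserted a parameter $p$ into the finite barrier kernel and obtained a large-update algorithm for the $P_*(\kappa)$-linear complementarity problem (LCP) whose iteration bound contains the factor $(\log p)^3$. We determine how much of this factor is necessary when only the step sizes may be changed. The update parameter $\theta$ is fixed, the threshold lies between $\sqrt n$ and $n$, and $p$ exceeds a constant depending on $\theta$. We give explicit step sizes with complexity $\mathcal O((1+\kappa)(\log p)^{1/4}\sqrt n(\log n)\log\frac{n\mu^0}{\epsilon})$. We prove that the exponent $1/4$ cannot be lowered by any positive step sizes that keep the iterates in a fixed wide neighborhood of the central path. For such step sizes, bounded $\kappa$ and $\log p\ge(1+4\kappa)n$, the optimal worst-case cost of one barrier update is $\min\{n,(n\log p)^{1/3}\}$ iterations, up to powers of $\log(n\log p)$.

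**MSC:** 90C33; 90C51

**Keywords:** interior point method; finite barrier; step size; lower bound; linear complementarity problem

## 1 Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the LCP asks for vectors $x,s$ with
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1.1}$$
We assume that $M$ is a $P_*(\kappa)$-matrix [1] for a known $\kappa\ge0$. This means that, for every $\xi\in\mathbf R^n$,
$$(1+4\kappa)\sum_{\xi_i[M\xi]_i\ge0}\xi_i[M\xi]_i+\sum_{\xi_i[M\xi]_i<0}\xi_i[M\xi]_i\ge0 .$$

Peng-Roos-Terlaky [2] and Bai-El Ghami-Roos [3] developed large-update interior point methods (IPMs) whose directions come from a univariate kernel function. Lesaja-Roos [4] treated such methods for (1.1) in a common framework, in which suitable kernels need $\mathcal O((1+\kappa)\sqrt n\log n)$ iterations per barrier update. Ai-Zhang [5] avoided the factor $\log n$ for monotone problems by using other directions, and Touil and Fathi-Hafshejani [6] report a kernel that closes the gap to small-update methods for linear optimization. Ma-Végh-Vladu [7] recently improved the dependence on $\kappa$ for a short-step method, at the price of a higher power of $n$.

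Bai-El Ghami-Roos [8] showed that the kernel may stay finite at zero, and Wang-Bai [9] carried this over to horizontal LCPs. Cho [10] proposed the family
$$\psi(t)=\frac{(\log p)(t^2-1)}{2}+\frac{p^{\sigma(1-t)}-1}{\sigma},\qquad p\ge e, \tag{1.2}$$
and stated the bound $\mathcal O((1+2\kappa)(\log p)^3\sqrt n(\log n)\log\frac{n\mu^0}{\epsilon})$. The explicit estimate behind it [10, Theorem 4.15] is of order $(1+2\kappa)\sigma(\log p)^2\sqrt n$ per update.

We ask what the parameter $p$ really costs. The step sizes in [3, 8, 10] are bounded by the reciprocal of a second derivative of the kernel, so that approach cannot give a dependence on $\log p$ that is better than linear. We know of no sublinear upper bound and of no lower bound in terms of $p$.

We keep the direction, the stopping test and the value of $\sigma$ from [10], and vary only the step sizes. Under the assumptions (2.2) below, we obtain three results.

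* An explicit step size rule replaces $(\log p)^3$ by $(\log p)^{1/4}$ (Corollary 4.5).
* No rule whose iterates stay in a fixed wide neighborhood achieves a smaller exponent, even for $\kappa=0$ (Corollary 5.6).
* Among such rules, if $1+4\kappa\le\sqrt n$ and $\log p\ge(1+4\kappa)n$, the optimal worst-case cost of an update is $\min\{n,((1+\kappa)n\log p)^{1/3}\}$, up to powers of $\log(n\log p)$ (Corollary 5.6).

Our rule does not require the barrier function to decrease. It lets components fall below the level at which the barrier becomes steep, and charges the steps that lift them to the second-order error that lowered them. The separate treatment of the positive part of the right-hand side is in the spirit of [5]. Lemma 3.4 uses an exponential potential, as in [11], for a problem resembling the cup game of Dietz-Sleator [12].

Lower bounds for long-step methods go back to Todd-Ye [13]. Our instance combines a triangular folding structure, as in Murty [14], with repetition, as in Deza-Nematollahi-Terlaky [15]. Its additional ingredient is a family of variables that the discretization error separates, so that the barrier must lift them one at a time.

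Section 2 recalls the algorithm. Section 3 defines the new step sizes and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 describes what remains open.

Operations on vectors are componentwise, $\mathbf e$ is the all-ones vector, $v_{\min}$ is the smallest component of $v$, and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean. A superscript $+$ marks a value after one step. Implied constants depend only on $\theta$, except in Section 5, where they may also depend on the width $K$ of the neighborhood.

## 2 Preliminaries

For a strictly feasible pair $(x,s)$ and $\mu>0$, let $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction solves
$$\Delta s=M\Delta x,\qquad d_x+d_s=-\nabla\Psi(v),\qquad\text{where } d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s}. \tag{2.1}$$
For a $P_*(\kappa)$-matrix this system has exactly one solution [1, Lemma 4.1].

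**Algorithm 1** (the algorithm of [10])

```
Input: τ, ε, θ, and a strictly feasible (x, s) with μ = μ⁰ and Ψ(v) ≤ τ.
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.1) and choose α > 0;
        (x, s) := (x, s) + α(Δx, Δs);
```

Write
$$\ell=\log p,\qquad \lambda=\sigma\ell,\qquad \bar\kappa=1+4\kappa,\qquad \beta=(1-\theta)^{-1/2}.$$
As in [10], we take $\sigma=1+2\log(1+L)$ with $L=\frac{\theta n\ell+2\sqrt{2\tau n\ell}+2\tau}{2(1-\theta)}$. Our standing assumptions are
$$\theta\in(0,1)\text{ fixed},\qquad n\ge2,\qquad \sqrt n\le\tau\le n,\qquad \ell\ge\ell_0(\theta),\qquad \epsilon\le n\mu^0/2. \tag{2.2}$$
Since $\sqrt{n\ell}\le L=\mathcal O(n\ell)$, we have
$$\log(n\ell)\le\sigma=\mathcal O(\log(n\ell)). \tag{2.3}$$
We can therefore choose the constant $\ell_0(\theta)$ so that
$$\ell\ge4,\qquad\sigma\ge12\beta,\qquad\beta\Big(1-\frac2\ell\Big)\ge1+\frac1{4\sigma},\qquad e^{\lambda/4}-1\ge3\beta\sqrt n. \tag{2.4}$$

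It is convenient to divide the kernel by $\ell$. Put
$$b(t)=e^{\lambda(1-t)},\qquad\phi(t)=\frac{\psi(t)}{\ell}=\frac{t^2-1}2+\frac{b(t)-1}\lambda,\qquad\Phi(v)=\sum_i\phi(v_i).$$
Then $\phi$ is the kernel of [8] with parameter $\lambda$, and the inner loop ends when $\Phi(v)\le\tau/\ell$. Thus $p$ both steepens the barrier and tightens the stopping test.

We describe a step by
$$a=\alpha\ell,\qquad r=\alpha(d_x+d_s)=a(b(v)-v),\qquad h=\tfrac12\alpha(d_x-d_s).$$
With this notation,
$$x^+=\frac xv\Big(v+\frac r2+h\Big),\qquad s^+=\frac sv\Big(v+\frac r2-h\Big),\qquad (v^+)^2=\Big(v+\frac r2\Big)^2-h^2. \tag{2.5}$$
Finally, the wide neighborhood of width $K$ is
$$\mathcal N_K=\{v:\ v_{\min}\ge1/K,\ \|v\|\le K\sqrt n\}.$$

## 3 New step sizes

We have $\phi'(t)=t-b(t)$ and $\phi''(t)=1+\lambda b(t)\ge1$, and hence $\phi'(t)^2\ge2\phi(t)$. The definition of $\phi$ and convexity also give
$$b(t)-t\ge\lambda(1-t),\qquad\phi(t)\le\min\{1/\lambda,\,1-t\}\,(b(t)-t),\qquad 0<t\le1. \tag{3.1}$$

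**Lemma 3.1** *If $\Psi(v)\le\tau$, then $\|v\|^2\le2n$ and $v_{\min}\ge1-2/\ell$.*

*Proof* From $\Phi(v)\le n/\ell$ we get $(\|v\|^2-n)/2\le n/\ell+n/\lambda\le n/2$. We also get
$$\sum_ib(v_i)\le n+\lambda n\Big(\frac1\ell+\frac12\Big)\le n\lambda\le\sigma e^\sigma\le e^{2\sigma}.$$
Hence $\lambda(1-v_{\min})\le2\sigma$. □

**Lemma 3.2** *If $v_{\min}\ge1/2$ and $\bar\kappa\|r\|^2\le1/16$, then the step is strictly feasible and*
$$v^+=v+\frac r2-w,\qquad w\ge0,\qquad\|w\|_1\le\bar\kappa\|r\|^2 .$$

*Proof* We have $r^2/4-h^2=\alpha^2\Delta x\Delta s/\mu$. The positive components of this vector sum to at most $\|r\|^2/4$, so the $P_*(\kappa)$ property gives $\|r\|^2/4-\|h\|^2\ge-\kappa\|r\|^2$. Thus $\|h\|^2\le\bar\kappa\|r\|^2/4$.

In particular $|h_i|\le1/8$ and $|r_i|/2\le1/8$. By (2.5), $x^+,s^+>0$ and $0\le w_i\le h_i^2/(v_i+r_i/2)\le4h_i^2$. □

Define
$$G(v)=\sum_{v_i<1}(b(v_i)-v_i),\qquad\nu=96\beta^2\bar\kappa n,\qquad\eta_0=\frac1{16(\bar\kappa+\sigma)},\qquad\eta_*=\frac1{16(\bar\kappa+\lambda)} .$$

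**Definition 3.3** For $0<\eta\le\eta_0$, an *$\eta$-step* is the step with $\alpha=a/\ell$, where
$$a=\min\Big\{\bar a(\eta),\frac{\eta}{G(v)}\Big\},\qquad\bar a(\eta)=\min\Big\{\eta,\sqrt{\eta/\nu}\Big\},$$
and $\eta/0=\infty$. The step is *full* if $a=\bar a(\eta)$ and *short* otherwise.

The positive components of $r$ sum to $aG\le\eta$, with equality for a short step. Moreover
$$\nu a^2\le\eta,\qquad\frac{\eta}{\bar a(\eta)}=\max\{1,\nu\bar a(\eta)\}=\max\{1,\sqrt{\nu\eta}\}\le3\beta\sqrt n. \tag{3.2}$$

Fix an outer iteration, and let $v^0$ be the vector $v$ just before the update of $\mu$. Then $\Psi(v^0)\le\tau$, and the inner loop starts from $\beta v^0$.

**Lemma 3.4** *Take any sequence of $\eta$-steps from $\beta v^0$, where $\eta\le\eta_0$ may vary. All iterates are strictly feasible and satisfy $v_{\min}\ge1/2$ and $\|v\|^2\le6\beta^2n$. Each step satisfies*
$$\|w\|_1\le\frac{aG+\nu a^2}{16}\le\frac\eta8. \tag{3.3}$$

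*Proof* Let $\chi(t)=\max\{1,e^{4\sigma(3/4-t)}\}$. We show by induction that
$$v_i\le\max\{2,\beta v_i^0\}\ \text{ for all } i,\qquad\sum_i\chi(v_i)\le2n. \tag{3.4}$$
This holds initially by Lemma 3.1 and (2.4).

Assume (3.4). Since $2n\le e^\sigma$, we have $v_{\min}\ge1/2$. Also $\|v\|^2\le4n+2\beta^2n\le6\beta^2n$. Let $\hat r=\max_i(r_i)_+$, so that $\hat r\le aG$. Since $-av_i\le r_i\le0$ when $v_i\ge1$,
$$\bar\kappa\|r\|^2\le\bar\kappa\,\hat r\,aG+\bar\kappa a^2\|v\|^2\le\frac{\hat r+\nu a^2}{16}. \tag{3.5}$$
Lemma 3.2 now gives feasibility and (3.3).

A component $v_i\ge1$ does not increase, and a component $v_i<1$ stays below $1+\eta/2$. This preserves the first part of (3.4). For the second part, note that
$$v_i+r_i/2\ge v_i\ \text{ if } v_i<1,\qquad v_i+r_i/2\ge1-\eta/2\ \text{ if } v_i\ge1. \tag{3.6}$$
If $v_{\min}\ge3/4-\eta$, then $v^+_{\min}\ge3/4-2\eta$, so $\sum_i\chi(v_i^+)\le ne^{8\sigma\eta}<2n$.

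Otherwise let $v_j=v_{\min}<3/4-\eta$. By (2.4) and (3.2), $\hat r=r_j\ge a(e^{\lambda/4}-1)\ge\nu a^2$. Hence (3.5) gives $\|w\|_1\le r_j/8$. By (3.6), the move from $v$ to $v+r/2$ increases no term $\chi(v_i)$, and it lowers the $j$th term by at least $4\sigma\chi(v_j)e^{-2\sigma\eta}r_j/2$. Subtracting $w$ then raises the sum by at most $4\sigma\chi(v_j)e^{\sigma\eta/2}r_j/8$. This is smaller, because $\sigma\eta\le1/16$. □

For $z\ge1$, define the *deficit* below the level $z$ by
$$P_z(v)=\sum_i(z-v_i)_+ .$$
Our rule runs coarse stages, one for each entry of a finite *schedule* of values of $\eta$, and then a fine stage. It is abandoned as soon as $\Psi(v)\le\tau$.

**Algorithm 2** (step sizes for one outer iteration)

```
z := β(1 − 2/ℓ);
for each η in the schedule do            (coarse stage)
    Γ := 3 P_z(v)/η + 4 (log z)/ā(η);
    while z > 1 + 4η or G(v) > Γ do
        take an η-step;  z := (1 − a/2) z;
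repeat η*-steps.                         (fine stage)
```

If $\lambda\le\bar\kappa$, the schedule is empty. Otherwise put $H=\lambda+\sqrt{\nu\lambda}$ and use one of the following.

* **Schedule I:** the single value $\eta=\min\{\eta_0,(\nu/H^2)^{1/3}\}$.
* **Schedule II:** the values $\eta_j=2^{-j}\eta_0$, $j=0,1,\dots$, ending with the first one that is at most $1/\ell$.

Computing a step size takes $\mathcal O(n)$ operations. By Lemma 3.1 and (2.4), Algorithm 2 starts with $P_z(v)=0$ and $z\ge1+4\eta_0$.

## 4 Complexity analysis

We use the following count twice. Suppose that a nonnegative quantity $P$, with initial value $P^0$, satisfies
$$P^+\le P-\tfrac12aG+\|w\|_1 \tag{4.1}$$
along a sequence of $\eta$-steps with fixed $\eta$. By (3.3), a full step raises $P$ by at most $\eta/16$, and a short step lowers it by at least $3\eta/8$. Therefore
$$\#\text{steps}\le3P^0/\eta+2\,\#\text{full steps}. \tag{4.2}$$

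**Lemma 4.1** *A coarse stage that starts with $z\ge1+4\eta$ takes at most $\Gamma$ steps. Unless the inner loop ends first, the stage ends with*
$$1+2\eta\le z\le1+4\eta,\qquad P_1(v)\le\Gamma/\lambda .$$

*Proof* Ignore both stopping tests, and take $\eta$-steps as long as $z\ge1+2\eta$. Each of these steps has $z^+\ge1+\eta$.

If $v_i\ge1$, then $z^+-v_i-r_i/2\le(1-a/2)(z-v_i)$. If $v_i<1$, then $0\le z^+-v_i-r_i/2\le z-v_i-r_i/2$. Hence $P=P_z(v)$ satisfies (4.1). The sum of $a/2$ over these steps is at most the initial value of $\log z$. By (4.2), there are at most $\Gamma$ steps.

The first iterate with $z\le1+4\eta$ has $z\ge(1-\eta/2)(1+4\eta)\ge1+3\eta$. So the steps that start with $z\in[1+2\eta,1+4\eta]$ lower $z$ by at least $\eta$ in total, and each lowers it by at most $a$. One of them has $a\ge\eta/\Gamma$, and therefore starts from an iterate with $G\le\eta/a\le\Gamma$. The stage ends at that iterate or earlier. At its end, (3.1) gives $P_1\le G/\lambda\le\Gamma/\lambda$. □

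In Schedule II, the conclusion $z\ge1+2\eta_j$ is the hypothesis needed for the next stage. From now on let $m_i=\max\{1,v_i^0\}$.

**Lemma 4.2** *At the start of the fine stage, $v_i\le\big(1+\frac{4+\log\beta}{\ell}\big)zm_i$ for all $i$.*

*Proof* Initially $v_i/(zm_i)\le1+4/\ell$. Consider a coarse step.

* If $v_i<1$, then $v_i^+\le1+\eta/2\le z^+$.
* If $1\le v_i\le1+1/\ell$, then $v_i^+\le(1+1/\ell)z^+$.
* If $v_i>1+1/\ell$, then $b(v_i)\le e^{-\sigma}\le1/\ell$, so $v_i^+/z^+\le v_i/z+a/(2\ell)$.

The sum of $a/2$ over all coarse steps is at most $\log\beta$, and the claim follows. □

**Lemma 4.3** *Let $a_*=\bar a(\eta_*)$, and let $z$ and $P^0=P_1(v)$ be the values at the start of the fine stage. The inner loop ends after*
$$\mathcal O\Big(\frac{P^0}{\eta_*}+\frac{\log z+1/\ell}{a_*}+\bar\kappa\sqrt n\Big)$$
*further steps.*

*Proof* In this stage $a$ and $aG$ are at most $1/(16\lambda)$. We first check that the move from $v$ to $v+r/2$ takes no component across $1$.

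If $1-v_i\ge1/\lambda$, then $r_i\le aG\le1-v_i$. If $0<1-v_i<1/\lambda$, then $r_i\le a(2\lambda+1)(1-v_i)\le1-v_i$. On $[1,\infty)$ we have $\phi''\le1+\lambda$. So the map $J(t)=t-a\phi'(t)/2$ is increasing there, fixes $1$, and satisfies
$$\phi(J(t))\le\phi(t)-\frac a4\phi'(t)^2\le\Big(1-\frac a2\Big)\phi(t).$$
It follows that $P=P_1(v)$ satisfies (4.1), and that
$$\max\{1,v_i^+\}\le J(\max\{1,v_i\}). \tag{4.3}$$

Write $\Phi=\Phi_++\Phi_-$, where the two sums run over $v_i\ge1$ and $v_i<1$. Let $\omega$ be the least nonnegative number with $v\le e^\omega m$. We claim that
$$\Phi_+^+\le\Big(1-\frac a2\Big)\Phi_+,\qquad\omega^+\le\omega-\frac a4\min\{1,\lambda\omega\},\qquad P^+\le\Big(1-\frac{a\lambda}4\Big)P+\frac{a\lambda}4\cdot\frac{\nu a_*}\lambda. \tag{4.4}$$
The first inequality follows from (4.3). The second follows from (4.3) and
$$J(e^\omega m_i)\le e^\omega m_i\Big(1-\frac a2\big(1-e^{-\lambda\omega}\big)\Big).$$
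The third follows from (4.1), (3.3) and $G\ge\lambda P$.

By Lemma 4.2, the initial value of $\omega$ satisfies $\omega^0=\mathcal O(\log z+1/\ell)$. Put
$$\gamma=\max\Big\{\frac1\ell,\frac{\nu a_*}{\sigma\tau}\Big\}.$$
By (3.2), (2.4) and $\tau\ge\sqrt n$, we have $\gamma\le1/4$. Consider three consecutive periods, which last until the sum of $a$ within the period first reaches $4\omega^0$, $12/\ell$ and $10\gamma$, respectively.

After the first period, $\omega\le1/\lambda$. After the second, and at all later iterates,
$$\omega\le\frac{e^{-3\sigma}}\lambda,\qquad P\le ne^{-3\sigma}+\frac{\nu a_*}{\lambda}\le\frac{2\gamma\tau}\ell .$$
Here we used $P^0\le n$ and $ne^{-3\sigma}\le\ell^{-2}$. Since $\sum_i\phi(m_i)\le\tau/\ell$ and $\|m\|^2\le3n$, we then also have
$$\Phi_+\le\sum_i\phi(e^\omega m_i)\le\frac\tau\ell+6n\omega\le(1+\gamma)\frac\tau\ell .$$
After the third period, $\Phi_+\le e^{-5\gamma}(1+\gamma)\tau/\ell\le(1-2\gamma)\tau/\ell$.

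Suppose that a full step is due after the third period. Then $G\le\max\{1,\nu a_*\}$ by (3.2), so (3.1) gives
$$\Phi_-\le\min\{GP,\,G/\lambda\}\le2\gamma\tau/\ell .$$
Thus $\Phi\le\tau/\ell$, and the inner loop has already ended.

The number of full steps is therefore at most $(4\omega^0+12/\ell+10\gamma)/a_*+3$. Since $\gamma/a_*\le1/(\ell a_*)+\mathcal O(\bar\kappa\sqrt n)$, the lemma follows from (4.2). □

**Theorem 4.4** *Assume (2.2). With Algorithm 2, all iterates lie in $\mathcal N_{3\beta}$, and the number $N$ of inner iterations in any outer iteration satisfies the following.*

(i) *With Schedule I and $\ell\le n^2$,*
$$N=\mathcal O\big(\bar\kappa\sqrt n+\sqrt{\bar\kappa n\sigma}\,\ell^{1/6}+\sigma(\bar\kappa n\ell)^{1/3}\big).$$

(ii) *With Schedule II, $N=\mathcal O(\bar\kappa\sqrt n+n\sigma)$.*

*Proof* The first assertion follows from Lemmas 3.1 and 3.4.

If $\lambda\le\bar\kappa$, there are no coarse stages, so $P^0=0$. Also $1/a_*=\mathcal O(\bar\kappa\sqrt n)$ by (3.2). Lemma 4.3 gives both bounds.

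Now let $\lambda>\bar\kappa$. Then $1/\eta_*\le32\lambda$, $1/a_*=\mathcal O(H)$ and $H/\ell\le\sigma+\sqrt{\nu\sigma}$. Let $\eta$ and $\Gamma$ belong to the last coarse stage. By Lemmas 4.1 and 4.3, the fine stage costs
$$\mathcal O\big(\Gamma+\eta H+\sigma+\sqrt{\nu\sigma}+\bar\kappa\sqrt n\big). \tag{4.5}$$

For (i), we have $\eta H\le(\nu H)^{1/3}$ and
$$\Gamma=\mathcal O\Big(\frac1\eta+\sqrt{\frac\nu\eta}\Big)=\mathcal O\Big(\bar\kappa+\sigma+\sqrt{\nu(\bar\kappa+\sigma)}+(H^2/\nu)^{1/3}+(\nu H)^{1/3}\Big).$$
Since $\ell\le n^2$, we have $H\le2\sigma\nu^2$, and so $(H^2/\nu)^{1/3}\le(2\sigma\nu H)^{1/3}$. Finally,
$$(\sigma\nu H)^{1/3}\le\sigma^{2/3}(\nu\ell)^{1/3}+\sqrt{\nu\sigma}\,\ell^{1/6}.$$
Together with (4.5), this proves (i).

For (ii), there are $\mathcal O(\log\ell)=\mathcal O(\sigma)$ stages, and $\Gamma_0=\mathcal O((\bar\kappa+\sigma)\sqrt n)$ by (3.2). Stage $j\ge1$ starts with $z\le1+8\eta_j$ and $P_z\le8\eta_jn+\Gamma_{j-1}/\lambda$. Moreover $\lambda\eta_j\ge\sigma/2\ge6$. Hence
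$$\Gamma_j\le24n+\tfrac12\Gamma_{j-1}+96\beta\sqrt n,$$
and so $\sum_j\Gamma_j=\mathcal O(\bar\kappa\sqrt n+n\sigma)$. The last stage has $\eta\le1/\ell$, so (4.5) obeys the same bound. □

**Corollary 4.5** *Assume (2.2). Use Schedule I if $\ell\le n^2$ and Schedule II otherwise. Then Algorithm 1 ends after*
$$\mathcal O\Big((1+\kappa)(\log p)^{1/4}\sqrt n\,(\log n)\log\frac{n\mu^0}\epsilon\Big)$$
*inner iterations.*

*Proof* If $\ell\le n^2$, then $\sigma=\mathcal O(\log n)$ and $(n\ell)^{1/3}\le\sqrt n\,\ell^{1/4}$. If $\ell>n^2$, then $\sigma=\mathcal O(\log n+(\ell/n^2)^{1/4})$, so $n\sigma=\mathcal O(\ell^{1/4}\sqrt n\log n)$. There are at most $\lceil\theta^{-1}\log(n\mu^0/\epsilon)\rceil$ outer iterations. □

**Remark 4.6** For a fixed $p$ satisfying (2.2), Theorem 4.4(i) gives $\mathcal O((\kappa+\sqrt{(1+\kappa)\log n})\sqrt n)$ iterations per update. So the bound $\mathcal O((1+\kappa)\sqrt n\log n)$ of [9, 10] is improved even when $p$ does not grow.

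## 5 A lower bound

Fix $K\ge3\beta$ and assume $\bar\kappa\le n$. Let $c_0>0$ be a small constant depending on $\theta$ and $K$. Set
$$R=\lceil\log_2n\rceil+1,\qquad B=\Big\lfloor\frac{c_0}{R^2}\min\{n,\ \ell,\ (\bar\kappa n\ell)^{1/3}\}\Big\rfloor .$$
We show that $B$ inner iterations can be necessary, so we may assume $B\ge1$. Put
$$W=2BR,\qquad S=\sqrt{\frac{\bar\kappa n}{8BR}},\qquad A=\sqrt{\frac R{R+1}},\qquad Y_k=2\beta(1+2^{1-k}S).$$
For small $c_0$, these definitions give
$$R(W+B)\le\frac n2,\qquad\frac R{8c_0}\le S^2\le n^2,\qquad\min\Big\{1,\frac{S^2}B\Big\}\ge\frac{BR^2}{c_0\ell}. \tag{5.1}$$
Also $n,\ell\ge1/c_0$. Below, $c$ and $C$ denote positive constants that depend on $\theta$ and $K$ but not on $c_0$, provided that $c_0$ is small enough.

Form $R$ *levels* of indices. Each level has $W$ *carriers*, with gain $g_i=1$, and $B$ *probes*, with gains $\sqrt{1+j/B}$ for $j=1,\dots,B$. The remaining indices, at least $n/2$ of them, are *sources*. In the variables $X=(x-s)/2$ and $T=(x+s)/2$, impose the equations
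$$X_i=0\ \text{ for a source},\qquad X_i=g_iy_k\ \text{ for } i \text{ in level } k, \tag{5.2}$$
where
$$y_1=S\cdot(\text{mean of } T_i \text{ over the sources}),$$
$$y_{k+1}=A\cdot(\text{mean of } T_i \text{ over the carriers of level } k)-Y_{k+1}.$$

**Lemma 5.1** *The equations (5.2) are equivalent to $s=Mx+q$ for some $P_*(\kappa)$-matrix $M$.*

*Proof* The equations read $X=QT+q'$ with $Q$ strictly lower triangular. So they can be solved for $s$, with $M=(I+Q)^{-1}(I-Q)$.

Given $\xi$, put $\dot X=(\xi-M\xi)/2$ and $\dot T=(\xi+M\xi)/2$. Then $\dot X=Q\dot T$ and $\xi_i[M\xi]_i=\dot T_i^2-\dot X_i^2$. The squared gains of a level sum to at most $W+2B=W/A^2\le4BR$.

By the Cauchy-Schwarz inequality, the sum of $\dot X_i^2$ over level $k+1$ is at most the sum of $\dot T_i^2$ over level $k$. Likewise, the sum of $\dot X_i^2$ over level $1$ is at most $\bar\kappa$ times the sum of $\dot T_i^2$ over the sources. Hence
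$$\bar\kappa\sum_{\text{sources}}\xi_i[M\xi]_i+\sum_{\text{others}}\xi_i[M\xi]_i\ge0 .$$
The source terms are nonnegative, so $M$ is a $P_*(\kappa)$-matrix. □

Start from the $\mu^0$-center with $\mu^0=\beta^2$, which is obtained level by level from $T_i=(X_i^2+\beta^2)^{1/2}$. In the first outer iteration $\mu=1$ and $T^2-X^2=v^2$, and initially $v=\beta\mathbf e$.

Consider any positive step sizes that keep the iterates strictly feasible and in $\mathcal N_K$. Since (2.1) has a unique solution, symmetry keeps all sources equal, and it keeps the carriers of each level equal. Let $t$ denote the common value of $v_i$ at the sources.

Put $u_i=ab(v_i)$, $\rho_i=r_i/(2v_i)=-a/2+u_i/(2v_i)$ and $\pi_i=h_i/v_i$. By (2.5), $|\pi_i|<1+\rho_i$ and
$$X^+=(1+\rho)X+\pi T,\qquad T^+=(1+\rho)T+\pi X,\qquad (v^+)^2=v^2\big((1+\rho)^2-\pi^2\big). \tag{5.3}$$

**Lemma 5.2** *Every step satisfies $|r_i|\le Cn^5$ for all $i$.*

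*Proof* We have $|y_1|\le KS\sqrt n$ and $|y_{k+1}|\le|y_k|+K\sqrt n+Y_{k+1}$. So $x_i,s_i\le2T_i\le Cn^2$ at every iterate. Since $x_is_i\ge K^{-2}$, also $x_i,s_i\ge cn^{-2}$. Therefore $2(1+\rho_i)=x_i^+/x_i+s_i^+/s_i$ lies in $(0,Cn^4]$. The claim follows from $r_i=2v_i\rho_i$. □

Let $\delta=(n\ell)^{-10}$. Call an index $i$ *fresh* if $u_i\le\delta$ in every step so far. On fresh indices the barrier term has had almost no effect. The next lemma describes how they drift apart.

**Lemma 5.3** *Suppose that all sources and carriers are fresh after $j<B$ steps. Then $1/K\le v_i\le2\beta$ throughout these steps for every fresh $i$. Put $E=n^3\delta+S^2\sum a^2$, where the sum runs over these steps. There are numbers $F_k\ge0$ for the levels, and $D_i\ge0$ for their fresh indices, with the following properties.*

(i) *For fresh $i$ in level $k$, $\log(t^2/v_i^2)=D_i+\mathcal O(n\delta)$ and $cF_k\le D_i\le CF_k$.*

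(ii) *$F_k\le CE$ for all $k$, and $E\le C(\sum_kF_k+n^3\delta)$.*

(iii) *For fresh $i,i'$ in level $k$ with $g_{i'}>g_i$, $D_{i'}-D_i\ge cF_k^2/(BE)$.*

*Proof* For fresh $i$ we have $v_i^+\le v_i+\delta/2$, which gives the first assertion. Since $2Y_{k+1}=Y_k+2\beta$, induction on $k$ gives $|y_k|\le Y_k$. In particular,
$$|y_k|\le CS,\qquad|y_R|\le4\beta. \tag{5.4}$$

For one step, let $\zeta=1-a/2$. At a source $\pi_i=0$, so $t^+=\zeta t+u_i/2$. As $t^+\ge1/K$, we get $c\le\zeta\le1$. For every fresh $i$ we have $1+\rho_i=\zeta+\mathcal O(\delta)$ and $\rho_i^2=a^2/4+\mathcal O(\delta)$.

For fresh $i$ in level $k$, define
$$\Delta_k=\frac{y_k^+}\zeta-y_k,\qquad f_i=\frac{\Delta_k^2}{y_k^2+v_i^2/g_i^2}.$$
The first identity in (5.3) gives $\pi_i=\zeta g_i\Delta_k/T_i+\mathcal O(\delta)$. Since $|\pi_i|\le2$, it follows that
$$\pi_i^2=\zeta^2f_i+\mathcal O(\delta),\qquad\frac{(v_i^+/v_i)^2}{(t^+/t)^2}=1-f_i+\mathcal O(\delta). \tag{5.5}$$
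The last quotient is at least $c$, so $1-f_i\ge c$. Thus (i) holds with the following sums over the steps:
$$D_i=-\sum\log(1-f_i),\qquad F_k=\sum\frac{\Delta_k^2}{1+y_k^2}.$$

For (ii), put $\dot y_k=y_k^+-y_k$, and let $(k)$ denote a carrier of level $k$. By (5.3),
$$\dot y_1^2=S^2t^2\Big(\frac{a^2}4+\mathcal O(\delta)\Big),\qquad\dot y_k^2-A^{-2}\dot y_{k+1}^2=v_{(k)}^2\big(\pi_{(k)}^2-\rho_{(k)}^2\big). \tag{5.6}$$
Hence $\dot y_{k+1}^2\le\dot y_k^2+C(a^2+\delta)$. Since $R\le S^2$, this gives $\dot y_k^2\le CS^2(a^2+\delta)$. By (5.4), the square of $\Delta_k=(\dot y_k+ay_k/2)/\zeta$ obeys the same bound. Summing over the steps, we obtain
$$F_k\le\sum\Delta_k^2\le CE. \tag{5.7}$$

In the other direction, (5.3) and (5.4) give $\dot y_R^2\le C(\pi_{(R)}^2+a^2+\delta)$. Since $A^{-2R}\le e$, applying (5.6) backward from level $R$ yields
$$S^2a^2\le C\Big(\sum_k\pi_{(k)}^2+a^2+S^2\delta\Big).$$
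By (5.1), the term $Ca^2$ can be absorbed into the left side. Summing over the steps and using (5.5) completes (ii).

For (iii), we use induction over the steps. Suppose that the partial sums so far satisfy $D_{i'}\ge D_i$. Then $v_{i'}^2\le v_i^2(1+Cn\delta)$. Since $g_{i'}^2\ge g_i^2+1/B$, we get $v_i^2/g_i^2-v_{i'}^2/g_{i'}^2\ge c/B$. So the next step increases $D_{i'}-D_i$ by at least
$$f_{i'}-f_i\ge\frac cB\,\frac{\Delta_k^2}{(1+y_k^2)^2}\ge0 .$$
Summing these increments, and using the Cauchy-Schwarz inequality with (5.7), gives (iii). □

Let $v_*$ be the least value of $v_i$ over the fresh indices. Call a fresh index *low* if $v_i\le v_*+16/\ell$.

**Lemma 5.4** *Suppose that after $j<B$ steps all sources and carriers are fresh, every level has a fresh probe, and $v_*\le1+11/\ell$. Then every low index is a probe, and each level has at most one low index.*

*Proof* We first bound $E$ from below.

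Suppose that $t\le\sqrt\beta$. Each step lowers $t$ by at most $\beta a$, so $\sum a\ge1-\beta^{-1/2}$. The Cauchy-Schwarz inequality then gives $E\ge cS^2/B$.

Suppose instead that $t>\sqrt\beta$. Since $\ell$ is large, $v_*\le\beta^{1/4}$. Lemma 5.3(i) and (ii), applied to an index attaining $v_*$, give $E\ge c$.

In both cases (5.1) yields
$$E\ge\frac{cBR^2}{c_0\ell}. \tag{5.8}$$

By (5.8) and Lemma 5.3(ii), some level has $F_k\ge cE/R$. Its carriers are fresh and satisfy $\log(t^2/v_{(k)}^2)\ge cE/R$. A low index $i$ has $v_i\le v_{(k)}+16/\ell$, so
$$\log(t^2/v_i^2)\ge cE/R-C/\ell .$$
For small $c_0$, (5.8) shows that the right side is at least $cE/(2R)$. Hence $i$ is not a source, and by Lemma 5.3(i) its own level $k'$ has $F_{k'}\ge cE/R$.

Let $i_1,i_2$ be fresh indices of level $k'$ with $g_{i_2}>g_{i_1}$. By Lemma 5.3(i), (iii) and (5.8),
$$v_{i_1}-v_{i_2}\ge\frac{cE}{BR^2}-Cn\delta>\frac{16}\ell$$
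for small $c_0$. So $i_1$ is not low. Therefore $i$ has the largest gain among the fresh indices of its level. That index is unique and is a probe, because the level has a fresh probe. □

**Theorem 5.5** *Assume (2.2), $1+4\kappa\le n$ and $K\ge3\beta$. There is a $P_*(\kappa)$-LCP of order $n$, with a starting point on its central path, that has the following property. For all positive step sizes that keep the iterates strictly feasible and in $\mathcal N_K$, the first outer iteration of Algorithm 1 has at least*
$$\Big\lfloor\frac{c_1}{(\log n)^2}\min\big\{n,\ \log p,\ ((1+4\kappa)n\log p)^{1/3}\big\}\Big\rfloor$$
*inner iterations. The constant $c_1>0$ depends only on $\theta$ and $K$.*

*Proof* We show by induction on $j<B$ that, after $j$ steps, all sources and carriers are fresh and each level has at most $j$ probes that are not fresh. We also show that the inner loop does not end at that iterate. This gives at least $B$ inner iterations.

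Suppose that $\Psi(v)\le\tau$. There are at least $n/2$ sources, so $t-1-1/\lambda\le\phi(t)\le2/\ell$. Together with Lemma 3.1, this shows that termination requires
$$1-2/\ell\le v_*\le t\le1+3/\ell. \tag{5.9}$$

All indices are fresh for $j=0$. Assume the assertion about freshness for some $j<B$.

*Case 1: $v_*>1+11/\ell$.* Then (5.9) fails. Every fresh index has $b(v_i)\le e^{-11\sigma}\le(n\ell)^{-11}$. In the next step, the inequality $\rho_i>-1$ at a source forces $a<4$. Hence every fresh index stays fresh.

*Case 2: $v_*\le1+11/\ell$.* By Lemma 5.4, $t>v_*+16/\ell$, so (5.9) fails again. In the next step, subtract the component of $r$ at a source from the component at an index attaining $v_*$. Lemma 5.2 gives
$$\tfrac12ab(v_*)\le a\big(b(v_*)-b(t)\big)+a(t-v_*)\le Cn^5 .$$
So a fresh index that is not low has $u_i\le Cn^5e^{-16\sigma}\le\delta$ and stays fresh. By Lemma 5.4, only probes can lose freshness, and at most one per level does. □

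**Corollary 5.6** *Assume (2.2) and fix $K\ge3\beta$. Consider all rules for positive step sizes that keep the iterates strictly feasible and in $\mathcal N_K$.*

(i) *No such rule has complexity $\mathcal O((\log p)^{e_1}\sqrt n(\log n)^{e_2}\log\frac{n\mu^0}\epsilon)$ on monotone LCPs, for any constants $e_1<1/4$ and $e_2$.*

(ii) *Let $\bar\kappa\le\sqrt n$ and $\ell\ge\bar\kappa n$. The least worst-case number $N^*$ of inner iterations per update satisfies*
$$\Big\lfloor\frac{c_1}{(\log n)^2}\min\{n,(\bar\kappa n\ell)^{1/3}\}\Big\rfloor\le N^*\le C\log(n\ell)\,\min\{n,(\bar\kappa n\ell)^{1/3}\}.$$

*Proof* For (i), take $\kappa=0$, $\ell=n^2$ and $\epsilon=n\mu^0/2$. Theorem 5.5 requires $\Omega(n/\log^2n)$ iterations, whereas the proposed bound is $\mathcal O(n^{1/2+2e_1}(\log n)^{e_2})$.

For (ii), the lower bound is Theorem 5.5. The hypotheses give
$$\bar\kappa\sqrt n\le\min\{n,(\bar\kappa n\ell)^{1/3}\},\qquad\sqrt{\bar\kappa n}\,\ell^{1/6}\le(\bar\kappa n\ell)^{1/3}.$$
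The upper bound then follows from Theorem 4.4(i) if $\bar\kappa\ell\le n^2$, and from Theorem 4.4(ii) otherwise. □

## 6 Concluding remarks

For iteration bounds of the form stated in [10], and under (2.2), the best exponent of $\log p$ attainable within a wide neighborhood is $1/4$. The extremal case is $\log p\approx n^2$. Beyond that point, the cost of an update is nearly linear in $n$ for bounded $\kappa$, and it grows at most like $\log\log p$.

The cube root has a simple interpretation when $\kappa$ is bounded. An update carried out in $N$ steps can leave a total second-order error of order $n/N$. The barrier distinguishes components that differ by about $1/\log p$, so this error can separate about $\sqrt{(n\log p)/N}$ components from one another. Lifting them takes about one step each. The two counts balance at $N=(n\log p)^{1/3}$.

We have not determined the exact order for $\log p<n$. For $\kappa=0$ and $\sqrt n\le\log p\le n$, our lower and upper bounds are $(n\log p)^{1/3}$ and $\sqrt n(\log p)^{1/6}$, up to logarithms, and they differ by a factor of at most $n^{1/12}$. Also, Theorem 5.5 concerns a single update, so it does not show that the factor $\log\frac{n\mu^0}\epsilon$ is necessary at the same time.
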